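# Bounded-memory cutting planes for convex semi-infinite programming: the optimal convergence exponent with an inexact oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oustry and Cerulli showed that the Cutting-Planes (CP) algorithm for strongly convex Semi-Infinite Programming (SIP) keeps its $O(1/k)$ rate when the separation problem is solved with a relative error $\delta$ and the stored constraints are aggregated. We ask how fast such a method can converge on a fixed, well-behaved problem. We assume strict complementarity and a flatness condition, which holds for instance when the index set is finite. If all constraints are kept, convergence is linear for every $\delta<1$. If at most $M$ aggregated constraints are kept, the best possible rate is polynomial, and we determine its exponent: it is $1$ for $M=1$, and $2/\delta-1$ for every $M\ge2$. The upper bound comes from a restarted scheme with two aggregates and a damped update. The lower bound holds for every aggregation rule. Without flatness, the optimal exponent lies between $1/\delta$ and $2/\delta-1$.

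**Keywords:** Semi-Infinite Programming, Inexact oracle, Constraint aggregation, Lower bounds

## 1 Introduction

Let $\mathcal X\subset\mathbb R^m$ and $\mathcal Y$ be non-empty compact sets, and let $F\colon\mathbb R^m\to\mathbb R$ and $G\colon\mathbb R^m\times\mathcal Y\to\mathbb R$ be continuous. We study the Semi-Infinite Programming (SIP) problem

$$
\min_{x\in\mathcal X}\ F(x)\quad\text{s.t.}\quad G(x,y)\le0\quad\forall y\in\mathcal Y. \tag{SIP}
$$

Computing $\phi(x)=\max_{y\in\mathcal Y}G(x,y)$ is the *separation problem*. We work throughout in the setting of Oustry and Cerulli [1, Sect. 2].

**Assumption 1.** The set $\mathcal X$ is convex, $F$ is $\mu$-strongly convex, each $G(\cdot,y)$ is affine, and $\phi(x^S)<0$ for some $x^S\in\mathcal X$.

We denote by $x^*$ the solution of (SIP) and by $F^*$ its value. For $\delta\in(0,1)$, a *$\delta$-oracle* is a map $\hat y\colon\mathcal X\to\mathcal Y$ such that

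$$
G(x,\hat y(x))\ge\phi(x)-\delta|\phi(x)|. \tag{1}
$$

The oracle of [1] also returns an upper bound on $\phi(x)$. Our algorithm does not use it, and in our lower bounds it may be $\phi(x)$ itself.

The Cutting-Planes (CP) algorithm [2, 3] solves a finite relaxation of (SIP), calls the oracle at its solution, and adds the returned constraint. An $O(1/k)$ rate was proved in [4] for an exact oracle. It was extended in [1] to $\delta$-oracles, at the cost of a factor $(1-\delta)^{-2}$, and to a large family of rules for dropping and aggregating constraints, some of which use bounded memory. The bound is the same for all these rules. Likewise, the general rates for bundle methods [5, 6] do not distinguish full memory from Kiwiel's aggregation [7].

Faster rates are known under additional structure. Corrective Frank–Wolfe methods converge linearly on polytopes [8], and on polyhedral cones with an oracle of relative accuracy [9], but they store a decomposition of the iterate. The limited-memory Kelley method of [10] converges linearly with a number of cuts that grows with the dimension. For piecewise smooth functions, the bundle-level method converges linearly once it stores as many cuts as there are pieces [11]; see also [12] for proximal bundle methods. Davis and Jiang [13] obtain nearly linear local convergence with a few stored vectors, using exact subgradients at freely chosen points. Memory lower bounds such as [14] count the bits of arbitrary feasibility algorithms and do not involve a relative error.

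These results leave open the following question about the algorithm of [1]. *On a fixed nondegenerate problem, how fast can a CP method converge when it uses both a $\delta$-oracle and a bounded number of constraints?* We show that $\delta$ then determines the exponent of the rate. More precisely, we prove that (i) on flat problems, defined in Section 2, two aggregated constraints give the rate $O(k^{-p})$ for any $p<2/\delta-1$; (ii) no rule with bounded memory guarantees an exponent larger than $2/\delta-1$; and (iii) one aggregated constraint gives only the exponent $1$, whereas full memory gives linear convergence. For an oracle that guarantees half of the largest violation, the optimal exponent is thus $3$.

Section 2 states the main result. Sections 3 and 4 prove the upper and lower bounds on the error, respectively.

## 2 CP schemes with bounded memory

### 2.1 Relaxations and schemes

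We identify constraints with affine functions and set $\mathcal M=\{G(\cdot,y):y\in\mathcal Y\}$ and $R=\max_{z\in\mathcal M}\|\nabla z\|$. For $z\in\mathsf{cone}(\mathcal M)$, let $\theta(z)=\min_{x\in\mathcal X}F(x)+z(x)$, and let $x(z)$ be the minimizer. The function $\theta$ is concave.

For a finite set $\mathcal S\subset\mathsf{conv}(\mathcal M)$, the relaxation $\mathsf{Rel}(\mathcal S)$ minimizes $F$ over $\mathcal X$ subject to $z(x)\le0$ for $z\in\mathcal S$. It has Lagrange multipliers by Assumption 1. We call the corresponding combination $z\in\mathsf{cone}(\mathcal S)$ a *dual solution*. It maximizes $\theta$ over $\mathsf{cone}(\mathcal S)$, and the relaxation has solution $x(z)$ and value $\theta(z)$. Every constraint with a positive multiplier vanishes at $x(z)$.

Strong convexity gives $F(x)+z(x)\ge\theta(z)+\frac\mu2\|x-x(z)\|^2$ on $\mathcal X$. Hence, for $z\in\mathsf{cone}(\mathcal M)$ and for $\xi\in\mathcal M$ violated at $x(z)$,

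$$
\tfrac\mu2\|x(z)-x^*\|^2+|z(x^*)|\le F^*-\theta(z), \tag{2}
$$

$$
\sup_{\lambda\ge0}\theta(z+\lambda\xi)\ge\theta(z)+\tfrac{\mu}{2R^2}\,\xi(x(z))^2. \tag{3}
$$

A *CP scheme with memory $M$* starts from $\mathcal M^0=\emptyset$. At iteration $k$, it computes the solution $x^k$ and a dual solution $z^k$ of $\mathsf{Rel}(\mathcal M^k)$. It then receives the constraint $\xi^k=G(\cdot,\hat y(x^k))$, with violation $v_k=\xi^k(x^k)$. If $v_k\le0$, then $x^k=x^*$ and the scheme stops. Otherwise it chooses, by any deterministic rule, a set $\mathcal M^{k+1}$ such that

$$
\mathcal M^{k+1}\subset\mathsf{conv}(\mathcal M^k\cup\{\xi^k\}),\qquad|\mathcal M^{k+1}|\le M,\qquad F(x^{k+1})>F(x^k). \tag{4}
$$

The optimality gap is $\Delta_k=F^*-F(x^k)$, with $\Delta_k=0$ after termination.

Algorithm 1 of [1] takes $\mathcal M^{k+1}=\mathcal B^k\cup\{\xi^k\}$, where $\mathcal B^k\subset\mathsf{conv}(\mathcal M^k)$ and $z^k\in\mathsf{cone}(\mathcal B^k)$. By (3), it is a scheme with memory $M$ whenever $|\mathcal B^k|<M$. Definition (4) is slightly broader, since the newest constraint may be aggregated before the next oracle call.

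### 2.2 Nondegenerate problems and main result

Let $D=\{\nabla z:z\in\mathsf{conv}(\mathcal M),\ z(x^*)=0\}$ be the set of active gradients. Let $V$ be its linear span and $\Pi$ the orthogonal projection onto $V$.

**Assumption 2.** The point $x^*$ is interior to $\mathcal X$, the function $F$ is $C^2$ near $x^*$, and $\nabla F(x^*)\neq0$. Moreover:

- (strict complementarity) $-\nabla F(x^*)$ lies in the relative interior of $\mathsf{cone}(D)$;
- (growth) there is $\kappa>0$ such that $\operatorname{dist}(\nabla z,D)\le\kappa|z(x^*)|^{1/2}$ for all $z\in\mathcal M$.

The growth condition holds if $\nabla_xG$ is Lipschitz in $y$ and $G(x^*,\cdot)$ decreases at least quadratically away from its set of maximizers. There may be infinitely many active constraints, and multipliers need not be unique.

Under Assumption 2, the inequality

$$
\operatorname{dist}(\nabla z,V)\le\kappa|z(x^*)|^{\nu}\qquad\forall z\in\mathcal M \tag{5}
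$$

holds with $\nu=1/2$. We call a problem *flat* if it satisfies Assumptions 1–2 and (5) holds with $\nu=1$. From now on, $\nu=1$ for flat problems and $\nu=1/2$ otherwise. By Jensen's inequality, (5) extends to $\mathsf{conv}(\mathcal M)$.

Under Assumptions 1–2, flatness is automatic in two cases. The first is when $\mathsf{conv}(\mathcal M)$ is a polytope, as for combinatorial separation problems, because it suffices to check the vertices. The second is when $V=\mathbb R^m$, which is the case of a strongly unique solution.

Let $p^*(M,\delta)$ be the supremum of the exponents $p$ for which some CP scheme with memory $M$ achieves $\Delta_k=O(k^{-p})$ on every flat problem, in any dimension, and with every $\delta$-oracle. The implied constant may depend on the problem and on the oracle.

**Theorem 1.** *For every $\delta\in(0,1)$,*

$$
p^*(1,\delta)=1,\qquad\text{and}\qquad p^*(M,\delta)=\frac2\delta-1\quad\text{for every integer }M\ge2.
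$$

The proof is completed at the end of Section 4.

### 2.3 Local estimates and the case of full memory

Schemes and assumptions are invariant under linear changes of variables, up to the values of the constants. We may therefore suppose that $\nabla^2F(x^*)=I$. The letters $c,C$ denote positive constants that may change from line to line. They depend on the problem and on fixed parameters such as $\delta$, but not on the iteration. The symbol $1\pm\varepsilon$ denotes a number in $[1-\varepsilon,1+\varepsilon]$.

**Lemma 2.** *Under Assumptions 1–2, let $\varepsilon>0$. If $z,z'\in\mathsf{cone}(\mathcal M)$ have dual values close enough to $F^*$, then $\nabla z=-\nabla F(x(z))$. Moreover, with $d=\nabla z'-\nabla z$,*

$$
\|x(z')-x(z)+d\|\le\varepsilon\|d\|,\qquad
\theta(z')-\theta(z)=(z'-z)(x(z))-\tfrac{1\pm\varepsilon}2\|d\|^2. \tag{6}
$$

*Proof.* See Appendix A.1. ∎

**Lemma 3.** *Under Assumptions 1–2, let $\varepsilon>0$ and $\bar\delta=\delta/(1-\delta)$. At every iteration with $v_k>0$,*

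$$
\Delta_k+\|\Pi(x^k-x^*)\|\le Cv_k,\qquad |\xi^k(x^*)|\le(\bar\delta+\varepsilon)v_k+C\Delta_k. \tag{7}
$$

*Proof.* See Appendix A.2. ∎

The second inequality measures the effect of inexactness: a constraint returned with violation $v$ may have a slack of about $\bar\delta v$ at $x^*$. With full memory, this slack does not prevent linear convergence.

**Proposition 4.** *On a flat problem, the rule $\mathcal M^{k+1}=\mathcal M^k\cup\{\xi^k\}$ gives $\Delta_k\le Ce^{-ck}$ with every $\delta$-oracle.*

*Proof.* By (3) and (7), $\Delta_{k+1}\le\Delta_k-c\Delta_k^2$, so $x^k\to x^*$ by (2). For $i<j$ we have $\xi^i(x^j)\le0$. Using (5) and then (7),

$$
v_i\le\xi^i(x^i)-\xi^i(x^j)\le R\|\Pi(x^i-x^j)\|+Cv_i\|x^i-x^j\|.
$$

Thus $\|\Pi(x^i-x^j)\|\ge v_i/(2R)$ for $j>i\ge i_0$, with $i_0$ a constant. For any $e>0$, the points $\Pi(x^i-x^*)$ with $i\ge i_0$ and $v_i\in(e,2e]$ are $e/(2R)$-separated, and they lie in a ball of radius $Ce$. There are at most $C$ of them. Since the violations are bounded, $\min_{i\le k}v_i\le C2^{-ck}$. Finally, $\Delta_k\le C\min_{i\le k}v_i$ by (7). ∎

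## 3 Convergence rate with two aggregated constraints

### 3.1 The algorithm

Algorithm 1 runs in phases. The constraint $A$ summarizes the past at the beginning of a phase and stays fixed during that phase. The constraint $B$ aggregates the oracle answers received during the phase. We set $T(v)=\lceil\log^2(2+1/v)\rceil$.

> **Algorithm 1.** CP scheme with two aggregates and damping parameter $\omega\in(0,1]$
>
> For $k=0,1,2,\dots$:
>
> 1. Solve $\mathsf{Rel}(\mathcal M^k)$ and call the oracle to obtain $x^k,z^k,\xi^k,v_k$. Stop if $v_k\le0$.
> 2. If $k=0$, set $\mathcal M^1=\{\xi^0\}$ and go to the next iteration.
> 3. If $k=1$, or $v_k<v_{k_0}/2$, or $k=k_0+T(v_{k_0})$, start a new phase. Set $k_0\gets k$, let $A$ be $z^k$ divided by the sum of its multipliers, and set $B\gets\xi^k$.
> 4. Otherwise, let $\beta$ be the multiplier of $B$ in $z^k$, and compute multipliers $(\tilde\alpha,\tilde\beta,\tilde\lambda)$ of $\mathsf{Rel}(\{A,B,\xi^k\})$. Set
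> $$\bar\beta=(1-\omega)\beta+\omega\tilde\beta,\qquad\bar\lambda=\omega\tilde\lambda,\qquad B\gets\frac{\bar\beta B+\bar\lambda\xi^k}{\bar\beta+\bar\lambda}.$$
> 5. Set $\mathcal M^{k+1}=\{A,B\}$.

In Step 4, let $\tilde z$ be the dual solution of the three-constraint relaxation. By (3), $\theta(\tilde z)>\theta(z^k)$, so $\tilde\lambda>0$ and the update is well defined. The point $(1-\omega)z^k+\omega\tilde z$ belongs to $\mathsf{cone}(\mathcal M^{k+1})$. By concavity of $\theta$ and (3),

$$
F(x^{k+1})-F(x^k)\ge\tfrac{\omega\mu}{2R^2}v_k^2. \tag{8}
$$

The same inequality holds after Steps 2 and 3, so Algorithm 1 is a CP scheme with memory 2. It needs neither $\delta$ nor any constant of the problem. For $\omega=1$, taking $z^{k+1}=\tilde z$, it produces the iterates of [1, Alg. 1] with $\mathcal B^k=\{A,B\}$, or $\mathcal B^k=\{A\}$ at a restart.

Keeping $A$ separate lets the relaxation reduce the weight of old information, as in Wolfe's away step [15]. The geometric growth in the proof below is related to the linear convergence of the Frank–Wolfe method at interior solutions [15], and to the cancellation of normal components in [13]. The new ingredient is a sharp bound on the slack that accumulates in $B$ during this growth.

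### 3.2 Progress during a phase

A phase starting at $k_0$ is *complete* if $v_k\ge v_{k_0}/2$ for all $k_0\le k\le k_0+T(v_{k_0})$.

**Proposition 5.** *Under Assumptions 1–2, let $\rho>\bar\delta/(2-\omega)$ and $p=1+\nu/\rho$. There are $\eta,\bar\Delta>0$ such that every complete phase starting with a gap $\Delta\le\bar\Delta$ reduces the gap by at least $\eta\Delta^{1+1/p}$.*

*Proof.* Fix $\varepsilon\in(0,1/6]$ such that

$$
\frac{(\bar\delta+\varepsilon)(1+\varepsilon)}{(2-\omega)(1-3\varepsilon)}\le\rho. \tag{9}
$$

The constants below may depend on $\varepsilon$, but not on $\eta$ or $\bar\Delta$. We take $\bar\Delta\le1$ sufficiently small throughout.

Number the iterations of the phase $0,\dots,T$, with $T=T(v_0)$. Write $z^0=\alpha_0A$ and $z^k=\alpha_kA+\beta_kB_k$ for $k\ge1$, where $B_1=\xi^0$. Let $P_k=\theta(z^k)-\theta(z^0)$ be the progress made so far. All dual points to which we apply Lemma 2 have value at least $\theta(z^0)=F^*-\Delta$.

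**Step 1: the fixed constraint.** By Lemma 2 and (2), these dual points have gradients of norm at least $\|\nabla F(x^*)\|/2$. Their multipliers therefore sum to at least $c_0:=\|\nabla F(x^*)\|/(2R)$. In particular $\alpha_0\ge c_0$. Using (2), together with $A(x^0)=0$ and $A(x^S)\le\phi(x^S)<0$, we get

$$
|A(x^*)|\le C\Delta,\qquad\|\nabla A\|\ge c. \tag{10}
$$

Let $z=\alpha A+\zeta$ be a dual solution of a relaxation containing $A$, where $\zeta$ collects the other constraints. Put $P=\theta(z)-\theta(z^0)$ and $d=\nabla z-\nabla z^0$. Applying (6) in both directions gives

$$
P=\zeta(x^0)-\tfrac{1\pm\varepsilon}2\|d\|^2,\qquad P=-z^0(x(z))+\tfrac{1\pm\varepsilon}2\|d\|^2.
$$

Here $z^0(x(z))\le0$, with equality if $\alpha>0$. Consequently,

$$
\|d\|^2\le3P,\qquad P\le\zeta(x^0)\le3P, \tag{11}
$$

$$
\alpha>0\quad\Longrightarrow\quad\|d\|^2\ge P\quad\text{and}\quad\zeta(x^0)\ge\tfrac2{1+\varepsilon}P. \tag{12}
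$$

For $k\ge1$, (11) shows that $\beta_k>0$ and $B_k(x^0)>0$. We will track the quantity

$$
q_k=1+\frac{v_0}{B_k(x^0)},\qquad\text{which satisfies}\qquad q_1=2,\quad\beta_k\le\frac{3P_kq_k}{v_0}. \tag{13}
$$

**Step 2: a small multiplier forces a large violation.** We claim that, for some constant $\eta_0\in(0,1]$,

$$
\beta_k<c_0\ \text{ and }\ \beta_k\Delta^\nu\le\eta_0\sqrt{P_k}\quad\Longrightarrow\quad\alpha_k>0\ \text{ and }\ v_k^2\ge cP_k. \tag{14}
$$

The first hypothesis gives $\alpha_k>0$. Hence $d=(\alpha_k-\alpha_0)\nabla A+\beta_k\nabla B_k$ satisfies $P_k\le\|d\|^2\le3P_k$, and (10) yields $|\alpha_k-\alpha_0|\le C(\beta_k+\sqrt{P_k})$. By (2),

$$
(z^k-z^0)(x^*)=\beta_kB_k(x^0)+d^\top(x^*-x^0)\ge-C\sqrt{P_k\Delta}.
$$

With (10), this implies $\beta_k|B_k(x^*)|\le C(\beta_k\Delta+\sqrt{P_k\Delta})$. Apply (5) to $A$ and to $B_k$. For both values of $\nu$,

$$
\operatorname{dist}(d,V)\le C(\beta_k+\sqrt{P_k})\Delta^\nu+C\beta_k^{1-\nu}\big(\beta_k\Delta+\sqrt{P_k\Delta}\big)^\nu\le C\big(\sqrt{\eta_0}+\sqrt\Delta\big)\sqrt{P_k}.
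$$

This is at most $\|d\|/3$ if $\eta_0$ and $\bar\Delta$ are small. Then (6) gives $\|\Pi(x^k-x^0)\|\ge\|d\|/3\ge\sqrt{P_k}/3$. On the other hand, (7) and the completeness of the phase give $\|\Pi(x^k-x^0)\|\le C(v_k+v_0)\le3Cv_k$. This proves (14).

**Step 3: the effect of one aggregation.** Let $1\le k<T$ and suppose that $\alpha_k>0$. We use the notation of Step 4 of the algorithm, and set $\tilde P=\theta(\tilde z)-\theta(z^0)$ and $d=\nabla\tilde z-\nabla z^k$.

Both $A$ and $B_k$ vanish at $x^k$, so $(\tilde z-z^k)(x^k)=\tilde\lambda v_k$. Also, $(z^k-\tilde z)(x(\tilde z))\le0$. Adding the two instances of (6) for the pair $z^k,\tilde z$ gives $(1-\varepsilon)\|d\|^2\le\tilde\lambda v_k$. Therefore, for $w\in[0,1]$,

$$
\theta\big(z^k+w(\tilde z-z^k)\big)-\theta(z^k)\ge w\tilde\lambda v_k\Big(1-\frac w2\cdot\frac{1+\varepsilon}{1-\varepsilon}\Big)\ge(1-3\varepsilon)\,w\Big(1-\frac w2\Big)\tilde\lambda v_k.
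$$

Put $s=(1-3\varepsilon)\bar\lambda v_k/(2P_k)$. Taking $w=\omega$ and $w=1$, and using the concavity of $\theta$, we obtain

$$
P_{k+1}\ge\big(1+(2-\omega)s\big)P_k,\qquad P_{k+1}\ge(1-\omega)P_k+\omega\tilde P\ge(1+s)P_k. \tag{15}
$$

Define $S=(\bar\beta B_k+\bar\lambda\xi^k)(x^0)$ and $r=\bar\lambda v_k/S$. The number $S$ is the average, with weights $1-\omega$ and $\omega$, of the values $\zeta(x^0)$ associated with $z^k$ and $\tilde z$. By (11) and (15),

$$
(1+s)P_k\le S\le3P_{k+1},\qquad\text{hence}\qquad r\le4. \tag{16}
$$

If also $\tilde\alpha>0$, then (12) gives $S\ge2(1+s)P_k/(1+\varepsilon)$. For $0\le a\le2$ we have $\log(1+as)\ge 2as/(2+as)\ge as/(1+s)$. Thus, in this case,

$$
r\le\frac{1+\varepsilon}{1-3\varepsilon}\cdot\frac s{1+s}\le\frac{1+\varepsilon}{(1-3\varepsilon)(2-\omega)}\log\frac{P_{k+1}}{P_k}. \tag{17}
$$

Next we bound the slack of the new constraint at $x^0$. With $\ell=|\xi^k(x^*)|$, the growth condition gives

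$$
-\xi^k(x^0)\le\ell+R\|\Pi(x^0-x^*)\|+\kappa\sqrt\ell\,\|x^0-x^*\|\le(\bar\delta+\varepsilon)v_k+Cv_0.
$$

The last inequality uses Young's inequality, (2), Lemma 3 with a smaller $\varepsilon$, and $\Delta_k\le\Delta\le Cv_0$.

By definition, $1/B_{k+1}(x^0)=(\bar\beta+\bar\lambda)/S$ and $\bar\beta=(S-\bar\lambda\xi^k(x^0))/B_k(x^0)$. Hence

$$
q_{k+1}=1+(q_k-1)\Big(1-r\,\frac{\xi^k(x^0)}{v_k}\Big)+r\frac{v_0}{v_k}\le q_k\Big(1+(\bar\delta+\varepsilon)r+Cr\frac{v_0}{v_k}\Big).
$$

Together with (9), (16) and (17), this shows that

$$
q_{k+1}\le Cq_k,\qquad\text{and}\qquad q_{k+1}\le q_k\Big(\frac{P_{k+1}}{P_k}\Big)^\rho e^{Cv_0/v_k}\quad\text{if }\tilde\alpha>0. \tag{18}
$$

**Step 4: induction.** Suppose, for a contradiction, that $P_T<\eta\Delta^{1+1/p}$. By (8), there is a constant $c_1>0$ such that $P_1\ge c_1v_0^2$ and such that the conclusion of (14) implies $P_{k+1}\ge(1+c_1)P_k$. We prove that, for a suitable constant $C_1$ and all $1\le k\le T$,

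$$
P_k\ge c_1(1+c_1)^{k-1}v_0^2,\qquad q_k\le2\Big(\frac{P_k}{P_1}\Big)^\rho\exp\Big(C_1\sum_{j=1}^{k-1}(1+c_1)^{-j/2}\Big). \tag{19}
$$

We choose $C_1$ so that the first inequality of (19) and the conclusion of (14) bound the term $Cv_0/v_k$ of (18) by $C_1(1+c_1)^{-k/2}$. This choice does not depend on $\eta$.

Both inequalities hold for $k=1$. Suppose that they hold for some $k<T$. Then $q_k\le C(P_k/v_0^2)^\rho$. Since $v_0\ge c\Delta$, (13) gives

$$
\beta_k\le CP_T^{1+\rho}\Delta^{-1-2\rho},\qquad\frac{\beta_k\Delta^\nu}{\sqrt{P_k}}\le CP_T^{1/2+\rho}\Delta^{\nu-1-2\rho}.
$$

Substitute $P_T<\eta\Delta^{1+1/p}$, where $1/p=\rho/(\nu+\rho)$. The resulting powers of $\Delta$ have exponents

$$
\frac{\rho(1-\nu)}{\nu+\rho}\ge0\qquad\text{and}\qquad\frac{\nu(\nu-1/2)}{\nu+\rho}\ge0.
$$

The two right-hand sides are therefore at most $C\eta^{1+\rho}$ and $C\eta^{1/2+\rho}$. For small $\eta$, (14) applies. This gives $\alpha_k>0$ and the first inequality of (19) at $k+1$.

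Step 3 now applies. By (16) and the first part of (18),

$$
\omega(\tilde\beta+\tilde\lambda)\le\bar\beta+\bar\lambda=\frac S{B_{k+1}(x^0)}\le\frac{3P_{k+1}q_{k+1}}{v_0}\le CP_T^{1+\rho}\Delta^{-1-2\rho}\le C\eta^{1+\rho}.
$$

For small $\eta$, we get $\tilde\beta+\tilde\lambda<c_0$, so $\tilde\alpha>0$. The second part of (18) completes the induction.

Finally, (19) at $k=T$ gives

$$
\Delta\ge P_T\ge c_1v_0^2(1+c_1)^{\log^2(2+1/v_0)-1}.
$$

The right-hand side tends to infinity as $v_0\to0$, while $v_0^2\le P_1/c_1\le\bar\Delta/c_1$. This is a contradiction for small $\bar\Delta$. ∎

### 3.3 Convergence rate

**Theorem 6.** *Under Assumptions 1–2, and with every $\delta$-oracle, Algorithm 1 satisfies $\Delta_k=O(k^{-p})$ for every*

$$
p<1+\nu\,(2-\omega)\,\frac{1-\delta}\delta.
$$

*Proof.* We may assume that the algorithm does not stop. By (7) and (8), $\Delta_k\to0$. Take $\rho$ and $p$ as in Proposition 5. For small $e>0$, consider the phases that start with a gap in $(e,2e]$.

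Their initial violations lie in $[ce,C]$, so each phase lasts $O(\log^2(1/e))$ iterations. An incomplete phase at least halves the initial violation of the next one, so at most $O(\log(1/e))$ consecutive phases are incomplete. By Proposition 5, at most $2e^{-1/p}/\eta$ of the phases are complete.

Summing over dyadic ranges, the gap falls below $e$ within $O(e^{-1/p}\log^3(1/e))$ iterations. Hence $\Delta_k=O(k^{-p'})$ for all $p'<p$. We conclude by letting $\rho$ decrease to $\bar\delta/(2-\omega)$. ∎

Table 1 lists the limiting exponents. All of them exceed $1$ for every $\delta\in(0,1)$.

| | Flat problems | Assumptions 1–2 only |
|---|---|---|
| $\omega=1$, an instance of [1, Alg. 1] | $1/\delta$ | $(1+\delta)/(2\delta)$ |
| $\omega\to0$ | $2/\delta-1$ | $1/\delta$ |

*Table 1. Exponents approached by Algorithm 1.*

## 4 Lower bounds for every aggregation rule

### 4.1 A family of flat problems

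Let $W$ be a Euclidean space of dimension $m-1$, and let $Q\subset W$ be compact and convex with $0$ in its interior. Define

$$
\sigma(u)=\max_{b\in Q}b^\top u,\qquad N(b)=\min\{\lambda\ge0:-b\in\lambda Q\}.
$$

The gauge $N$ is sublinear. It satisfies $N(b)\le C\|b\|$ and $-b^\top u\le N(b)\sigma(u)$, and $N(-b)\le1$ for $b\in Q$.

For $x=(u,t)\in W\times\mathbb R$, consider

$$
\min_{x\in\mathcal X}\ F(x)=\tfrac12\|u\|^2+\tfrac12(1+t)^2\quad\text{s.t.}\quad g_{b,\ell}(x):=b^\top u-t-\ell\le0\quad\forall(b,\ell)\in Q\times[0,\bar\ell], \tag{$\mathrm H_Q$}
$$

where $\mathcal X=\{F\le2\}$ and $\bar\ell=2+\max_{b\in Q}\|b\|$. Here $\phi(x)=\sigma(u)-t$, $x^*=0$ and $F^*=1/2$, and $(0,1/2)$ is a Slater point. All constraint gradients belong to $D=Q\times\{-1\}$, and $-\nabla F(x^*)=(0,-1)$ is interior to $\mathsf{cone}(D)$. The problem is therefore flat. The parameter $\ell$ is the slack of $g_{b,\ell}$ at $x^*$.

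For any CP scheme, write $x^k=(u^k,t_k)$ and $\Gamma_k=1-\sqrt{2F(x^k)}$. Then $\Gamma_0=1$ and

$$
\Delta_k\ge\Gamma_k/2,\qquad-t_k\ge\Gamma_k\ge0,\qquad\sigma(u^k)\le\phi(x^k)\le\bar\ell.
$$

For $k\ge1$, we have $z^k=\lambda g_{b,\ell}$ with $\lambda>0$ and $g_{b,\ell}\in\mathsf{conv}(\mathcal M^k)$. Since $x^k$ is interior to $\mathcal X$, the optimality conditions give

$$
x^k=(-\lambda b,\lambda-1),\qquad\lambda=\frac{1-\ell}{1+\|b\|^2},\qquad1-\Gamma_k=\frac{1-\ell}{\sqrt{1+\|b\|^2}}. \tag{20}
$$

A small gap thus requires an aggregate whose slope $b$ and slack $\ell$ are both small. But a stored constraint with a small slope and with $\ell<\Gamma_k$ forces $\sigma(u^k)$ to be large compared with $\Gamma_k-\ell$. The oracle may then return a constraint with a correspondingly large slack. The next subsection quantifies this conflict.

### 4.2 A resisting oracle

We build the oracle while the scheme runs, in the manner of [16]. We say that $Q$ is *$(M,\varepsilon,\varrho)$-wide*, with $\varrho>0$, if for every subspace $E\subset W$ of dimension at most $M$ and every $u\in E$, there is $b'\in Q$ such that

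$$
b'^\top u\ge(1-\varepsilon)\sigma(u),\qquad N(b'+e)\ge\varrho\quad\forall e\in E. \tag{21}
$$

**Proposition 7.** *Let $Q$ be $(M,\varepsilon,\varrho)$-wide with $\varepsilon<\delta$, and let $0<\gamma<\delta_1:=(\delta-\varepsilon)\varrho/(1+\varrho)$. There is $c>0$ such that, for every CP scheme with memory $M$, some $\delta$-oracle for $(\mathrm H_Q)$ yields $\Delta_k\ge c\,(k+1)^{1-2/\gamma}$ for all $k$.*

*Proof.* **The oracle.** At iteration $k$, let $E$ be the span of the slopes $b$ of the constraints in $\mathcal M^k$. It contains $u^k$, by (20) and because $u^0=0$. Choose $b'$ as in (21), and return $\xi^k=g_{b',\ell'}$ with $\ell'=(\delta-\varepsilon)\phi(x^k)$. Then

$$
\xi^k(x^k)\ge\phi(x^k)-\varepsilon\sigma(u^k)-\ell'\ge(1-\delta)\phi(x^k).
$$

The iterates are distinct by (4). Giving exact answers at all other points therefore defines a $\delta$-oracle.

**An invariant.** Let $K=\max_{b\in Q}N(b)^{1-\gamma}/(\delta_1-\gamma)$. We prove by induction that $\Gamma_k>0$ and

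$$
1-\ell/\Gamma_k\le KN(b)^\gamma\qquad\forall g_{b,\ell}\in\mathsf{conv}(\mathcal M^k). \tag{22}
$$

This is vacuous for $k=0$. Assuming it at iteration $k$, we first extend (22) to $\mathsf{conv}(\mathcal M^k\cup\{\xi^k\})$.

Consider $(b_w,\ell_w)=(1-w)(b,\ell)+w(b',\ell')$, with $w\in(0,1]$ and $g_{b,\ell}\in\mathsf{conv}(\mathcal M^k)$. For $k=0$, only $w=1$ occurs and the first term is zero. Put

$$
a=N(b_w),\qquad h=(1-w)(1-\ell/\Gamma_k).
$$

By (21), $a\ge\varrho w$. By sublinearity, $(1-w)N(b)\le a+w$. Since $1-w\le(1-w)^\gamma$, the induction hypothesis gives $h\le K(a+w)^\gamma$.

The point $x^k$ satisfies the constraint $g_{b,\ell}$, so $\Gamma_k-\ell\le-b^\top u^k\le N(b)\sigma(u^k)$. It follows that $h\Gamma_k\le(a+w)\sigma(u^k)$, and hence

$$
\ell'/\Gamma_k\ge(\delta-\varepsilon)\,h/(a+w).
$$

With $s=w/a\le1/\varrho$, we obtain

$$
\begin{aligned}
1-\frac{\ell_w}{\Gamma_k}=h+w-\frac{w\ell'}{\Gamma_k}
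&\le h\Big(1-\frac{(\delta-\varepsilon)s}{1+s}\Big)+sa\\
&\le Ka^\gamma(1+\gamma s)(1-\delta_1s)+sa\\
&\le Ka^\gamma-s\big(K(\delta_1-\gamma)a^\gamma-a\big)\ \le\ Ka^\gamma.
\end{aligned}
$$

The last inequality follows from the choice of $K$. This proves the extension.

**Progress in one iteration.** Write $z^{k+1}=\lambda g_{b,\ell}$ as in (20). If $\Gamma_{k+1}\le1/2$, then

$$
\Gamma_{k+1}-\ell=(1-\Gamma_{k+1})\big(\sqrt{1+\|b\|^2}-1\big)\ge cN(b)^2.
$$

Using $\ell\ge0$ and the extended inequality (22), we get

$$
\Gamma_{k+1}\ge\Gamma_k\max\{0,\,1-KN(b)^\gamma\}+cN(b)^2. \tag{23}
$$

If $KN(b)^\gamma\le1/2$, the right-hand side is at least $\Gamma_k/2$. Otherwise it is at least a positive constant. Moreover, $K\Gamma_ka^\gamma-ca^2\le C\Gamma_k^{2/(2-\gamma)}$ for all $a\ge0$. With $\chi=\gamma/(2-\gamma)$, (23) thus implies

$$
\Gamma_{k+1}\ge c\,\Gamma_k,\qquad\Gamma_k-\Gamma_{k+1}\le C\,\Gamma_k^{1+\chi}. \tag{24}
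$$

After adjusting the constants, (24) also holds when $\Gamma_{k+1}>1/2$. In particular $0<\Gamma_{k+1}\le\Gamma_k$. Replacing $\Gamma_k$ by $\Gamma_{k+1}$ can only decrease the left-hand side of (22), so the induction is complete.

By the mean value theorem and (24),

$$
\Gamma_{k+1}^{-\chi}-\Gamma_k^{-\chi}\le\chi\,\Gamma_{k+1}^{-1-\chi}(\Gamma_k-\Gamma_{k+1})\le C.
$$

Therefore $\Gamma_k\ge c(k+1)^{-1/\chi}$, where $1/\chi=2/\gamma-1$. ∎

### 4.3 The optimal exponent

To bring $\gamma$ close to $\delta$, we need $\varepsilon$ small and $\varrho$ large. A centrally symmetric set has $\varrho\le1$, so we use simplices.

**Lemma 8.** *For all integers $M,L\ge1$, some product of $L$ simplices is $(M,2/L,L)$-wide. If $\dim W\ge M+1$, the Euclidean unit ball of $W$ is $(M,\varepsilon,\sqrt\varepsilon)$-wide for every $\varepsilon\in(0,1)$.*

*Proof.* See Appendix A.3. ∎

**Theorem 9.** *Let $\delta\in(0,1)$ and $M\ge1$. In each of the following cases, there are a flat problem and $c>0$ such that every CP scheme with memory $M$ has $\Delta_k\ge c(k+1)^{-p}$ for all $k$, with a suitable $\delta$-oracle:*

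1. *$p$ is any number larger than $2/\delta-1$, and $\mathcal Y$ is a polytope;*
2. *$p=10\,\delta^{-3/2}$, and the dimension is $m=M+2$;*
3. *$M=1$, $p=1$ and $m=2$.*

*Proof.* For case 1, apply Proposition 7 to the product of simplices of Lemma 8. As $L\to\infty$, $\delta_1=(\delta-2/L)L/(L+1)$ tends to $\delta$. For case 2, use the Euclidean ball with $\varepsilon=\delta/2$ and $\gamma=\delta^{3/2}/5<\delta_1$.

Case 3 is a version of the zigzagging phenomenon of Canon and Cullum [17], here for arbitrary monotone steps. Take $Q=[-1,1]$. The oracle returns $b'\in\{-1,1\}$ with $b'u^k=|u^k|$, and $\ell'=\delta\phi(x^k)$. For $k\ge1$, write $\mathcal M^k=\{g_{b_k,\ell_k}\}$, so that $\ell_1=\delta$. By (20),

$$
\phi(x^k)=\lambda|b_k|+1-\lambda\ge\max\{|b_k|,\ell_k\}.
$$

If the scheme gives the weight $w$ to the new constraint, then $\ell_{k+1}=(1-w)\ell_k+w\delta\phi(x^k)\ge\delta\ell_k$.

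We claim that $\ell_k-\ell_{k+1}\le14\ell_k^2/\delta$. This is clear unless $\ell_{k+1}<\ell_k\le1/2$. In that case $|b_k|\le\phi(x^k)<\ell_k/\delta$. By (20), the inequality $\Gamma_{k+1}<\Gamma_k$ implies

$$
1+b_{k+1}^2\le(1+b_k^2)(1+2w\ell_k)^2\le1+b_k^2+12w\ell_k.
$$

Since $|b_{k+1}|\ge w-|b_k|$, we get $w\le2|b_k|+12\ell_k\le14\ell_k/\delta$, which proves the claim. Thus $1/\ell_{k+1}-1/\ell_k\le14/\delta^2$, and $\Gamma_k\ge\ell_k\ge c/k$. ∎

In each case the problem is fixed, and the rule may know all of its data. Case 2 shows that a scheme cannot guarantee linear convergence in dimension $m\ge3$ with fewer than $m-1$ constraints, however small $\delta>0$ is.

*Proof of Theorem 1.* For $M\ge2$, Theorem 6 with $\nu=1$ and $\omega\to0$ gives $p^*(M,\delta)\ge2/\delta-1$. Case 1 of Theorem 9 gives the reverse inequality.

For $M=1$, consider the scheme that stores only the normalized dual solution of $\mathsf{Rel}(\mathcal M^k\cup\{\xi^k\})$. This is the single-aggregate rule of [1]. By (3) and (7), it satisfies $\Delta_{k+1}\le\Delta_k-c\Delta_k^2$, so $\Delta_k=O(1/k)$. Case 3 of Theorem 9 shows that this exponent cannot be improved. ∎

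## 5 Conclusion

On flat problems, a CP scheme with full memory converges linearly with any $\delta$-oracle. With bounded memory, the relative error of the oracle determines the order of convergence: the optimal exponent is $2/\delta-1$, and two aggregated constraints suffice to approach it. The lower bound applies to schemes that enforce their stored constraints and call the oracle at the solution of the relaxation. It does not cover methods that choose their queries freely.

Two related exponents are determined here only up to a factor smaller than two. The first is the best exponent on flat problems when the newest constraint must enter the relaxation undamped, as in [1, Alg. 1]. The second is the best exponent under Assumptions 1–2 without flatness. By Theorems 6 and 9, both lie in $[1/\delta,\,2/\delta-1]$. Their exact values remain open.

## Appendix A

### A.1 Proof of Lemma 2

Given $\varepsilon'>0$, choose a ball around $x^*$, interior to $\mathcal X$, on which $\|\nabla^2F-I\|\le\varepsilon'$. By (2), the points $x=x(z)$ and $x'=x(z')$ lie in this ball when both dual values are close enough to $F^*$. Then $\nabla z=-\nabla F(x)$ and $\nabla z'=-\nabla F(x')$, so

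$$
\|x'-x+d\|\le\varepsilon'\|x'-x\|.
$$

Taylor's formula also gives

$$
\theta(z)+(z'-z)(x)-\theta(z')=F(x)-F(x')-\nabla F(x')^\top(x-x')=\tfrac{1\pm\varepsilon'}2\|x'-x\|^2.
$$

Since $\|d\|=(1\pm\varepsilon')\|x'-x\|$, both claims follow for $\varepsilon'$ small enough. ∎

### A.2 Proof of Lemma 3

Put $h=x^k-x^*$ and $n=-\nabla F(x^*)$. Convexity of $F$ gives $\Delta_k\le n^\top h$. Each $d\in D$ is the gradient of an element of $\mathsf{conv}(\mathcal M)$ that vanishes at $x^*$. With (1), this gives

$$
d^\top h\le\phi(x^k)\le v_k/(1-\delta).
$$

By strict complementarity, $n$ has a neighborhood in $V$ that is a polytope with vertices in $\mathsf{cone}(D)$. Hence there are $r,\Lambda>0$ such that the ball of $V$ with center $n$ and radius $r$ lies in the convex set $\{\lambda d:0\le\lambda\le\Lambda,\ d\in D\}$. Maximizing the inner product with $h$ over this ball yields

$$
\Delta_k+r\|\Pi h\|\le\Lambda v_k/(1-\delta),
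$$

which is the first inequality.

Let $\ell=|\xi^k(x^*)|$. By the growth condition,

$$
v_k+\ell=(\nabla\xi^k)^\top h\le\frac{v_k}{1-\delta}+\kappa\sqrt\ell\,\|h\|.
$$

For any $\varepsilon'>0$, Young's inequality gives $(1-\varepsilon')\ell\le\bar\delta v_k+\kappa^2\|h\|^2/(4\varepsilon')$. By (2), $\|h\|^2\le2\Delta_k/\mu$. Taking $\varepsilon'$ small proves the second inequality. ∎

### A.3 Proof of Lemma 8

For the ball, $N$ and $\sigma$ are both the Euclidean norm. Choose a unit vector $f\perp E$ and take $b'=(1-\varepsilon)u/\|u\|+\sqrt\varepsilon f$, omitting the first term if $u=0$. Then $\|b'\|\le1$ and (21) holds.

For the product of simplices, let $n=2(M+1)(L+1)$ and $W_0=\{w\in\mathbb R^n:\sum_jw_j=0\}$. The simplex $\Sigma=\{w\in W_0:w_j\ge-1\ \forall j\}$ has vertices $s_i=n\mathbf e_i-\mathbf 1$, which sum to zero. Take $W=W_0^L$ and $Q=\Sigma^L$. Then $N(b)$ is the largest of the $nL$ coordinates of $b$.

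For $u=(u_1,\dots,u_L)$, we have $\sigma(u)=\sum_l\sigma_l$, where $\sigma_l=\max_is_i^\top u_l\ge0$. Fix a block $l$ with $\sigma_l\le\sigma(u)/L$. The $n$ nonnegative numbers $\sigma_l-s_i^\top u_l$ have mean $\sigma_l$. The set $J$ of indices for which this number is at most $2\sigma_l$ therefore has $|J|\ge n/2$.

For $i\in J$, let $b^i\in Q$ have $s_i$ in block $l$ and a maximizing vertex in every other block. Then $(b^i)^\top u\ge(1-2/L)\sigma(u)$. It remains to show that some $b^i$ satisfies the second condition of (21) with $\varrho=L$.

Suppose not. Then each $i\in J$ has a vector $e^i\in E$ with $N(b^i+e^i)<L$. Let $f^i\in W_0$ be block $l$ of $e^i$, and put $X_{ji}=L+1-f^i_j$ for $1\le j\le n$. The inequality $N(b^i+e^i)<L$ and the inclusion $f^i\in W_0$ give

$$
X_{ji}>0,\qquad X_{ii}>n,\qquad\sum_{j=1}^nX_{ji}=n(L+1).
$$

Consider the square matrix $(X_{ji})_{j,i\in J}$. Its rank is at most $M+1$, because the vectors $f^i$ span a space of dimension at most $M$. Its entries are positive and its column sums are at most $n(L+1)$, so its eigenvalues have modulus at most $n(L+1)$. Bounding its trace from both sides gives

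$$
n|J|<(M+1)\,n(L+1)=n^2/2,
$$

which contradicts $|J|\ge n/2$. ∎
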